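# Critical Angles for Navigation in Sphere Worlds Using Safety Velocity Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection onto safety velocity cones makes any nominal controller safe. We ask which nominal controllers still reach the target. To a continuously differentiable, globally stabilizing controller in dimension $n\ge2$ we attach its *misalignment*, an angle that measures how far it is from a gradient field. For small spherical obstacles in a compact region away from the target, this angle has a sharp critical value. It is $45^\circ$ if the radii may differ. It is $\arccos(1/d)$ for equal balls with centers more than $d\ge 2$ radii apart, hence $60^\circ$ for equal disjoint balls. Below the critical value, the target is almost globally asymptotically stable for almost every placement of any number of sufficiently small balls. Above it, arbitrarily small balls can be arranged to create an asymptotically stable periodic orbit. For planar or normal linear gains, the secant of the misalignment is the peak of the complementary sensitivity. For the feedback $-k(I+\Omega)x$ with $\Omega$ skew-symmetric, no size restriction is needed: it navigates almost every sphere world almost globally if and only if $\|\Omega\|\le1$.

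## I. Introduction

Many reactive navigation schemes combine a nominal controller, designed without regard to obstacles, with a local correction that prevents collisions. In the safety velocity cone (SVC) method of Berkane [1], the correction is the projection onto the tangent cone of the free space. Safety then holds for every continuously differentiable nominal controller, but convergence is studied in [1] only for the radial feedback $-k(x-x_d)$. Later convergence results for smoothed versions of the method [2], [3] also rest on a gradient structure, as do navigation functions [4]. The projection never makes a potential increase along its own gradient flow. A general stabilizing controller has no such protection, and a sequence of obstacles may carry the robot uphill.

The dynamics of the closely related control barrier function (CBF) filters have been analyzed for planar linear systems with one ellipsoidal obstacle [5] or one affine constraint [6], and for linear systems with several affine constraints [7]. Nonlinear systems are treated in [8], which includes a limit cycle on a single ball in $\mathbb R^3$. We know of no earlier criterion for non-gradient nominal controllers that is uniform in the number of obstacles and has a matching converse.

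Two ideas from other fields enter our analysis. In microfluidics, a row of posts of radius $r$ and spacing $dr$ is known to deflect a uniformly driven particle by up to $\arcsin(1/d)$; see Risbud and Drazer [9, Eq. (6)]. We use such rows as building blocks. We also use the duality between closed curves and Lyapunov functions for cone fields, which goes back to Sullivan [10], in the form proved by Bernard and Suhr [11].

### A. Contributions of the Paper

We show that a single angle decides whether a nominal controller can be used with SVCs among small balls, and we find its critical value in every dimension. Below this value we obtain almost global convergence for almost every placement, with a size restriction that does not depend on the number of balls. Above it, *every* nominal controller can be trapped in a stable cycle. The trapping persists under the continuous controller of [1] with a thin transition layer, and under CBF filters with large gain.

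For linear feedback we give a frequency-domain bound on the angle, which is exact for planar and for normal gains. For spiral feedback we settle the problem for obstacles of arbitrary radii, including the critical case. For general controllers, the critical case is left open.

### B. Organization of the Paper and Notation

Section II recalls the cone field theorem. Section III formulates the problem and proves convergence below the critical angle. Section IV constructs periodic orbits above it. Sections V and VI treat linear feedback and continuous controllers, Section VII gives examples, and Section VIII concludes.

**Notation:** $\mathcal B(c,r)$ is the open Euclidean ball, $\angle(v,w)\in[0,\pi]$ is the angle between nonzero vectors, and $a_+:=\max(a,0)$. Matrix norms are spectral norms. An equilibrium is *almost globally asymptotically stable* (AGAS) if it is asymptotically stable and attracts Lebesgue almost every point of the free space.

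## II. Lyapunov Functions for Cone Fields

We need the following special case of the theory in [11].

**Theorem 1 (Bernard and Suhr).** *Let $e$ be a continuous unit vector field on an open set $\mathcal U\subset\mathbb R^n$, let $\mathcal A\subset\mathcal U$ be compact, and let $0<\gamma_0<\gamma<\pi/2$. At least one of the following holds.*

1. *There is a smooth $V:\mathbb R^n\to\mathbb R$ with $\nabla V\ne0$ and $\angle(e,-\nabla V)<\pi/2-\gamma_0$ on $\mathcal A$.*
2. *There is a closed piecewise smooth curve in $\mathcal U$ whose one-sided velocities are nonzero and make angles less than $\gamma$ with $e$.*

To obtain this statement, apply [11, Theorem 2(a)] to the closed cone field that equals $\{v\neq0:\angle(v,e(x))\le\gamma_0\}$ on $\mathcal A$ and is empty elsewhere. If it has no stably recurrent point, item 1 holds. Otherwise item 2 holds by the definition of stable recurrence.

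## III. Convergence Below the Critical Angle

### A. Problem Formulation

We place the target at the origin and write $f$ for the nominal controller. The following assumption holds throughout.

**Assumption 1.** The dimension is $n\ge2$, the map $f:\mathbb R^n\to\mathbb R^n$ is $C^1$, and the origin is globally asymptotically stable for $\dot x=f(x)$.

Away from the origin we set $e:=f/\|f\|$. A *sphere world* is a set
$$\mathcal X=\mathbb R^n\setminus\bigcup_{i=1}^M\mathcal B(c_i,r_i),$$
where the closed balls are pairwise disjoint and miss the origin. We omit the outer wall of the workspace. A wall across which $f$ points inward never activates the projection, and a large wall does not affect the periodic orbits constructed below.

On the $i$-th sphere let $u:=(x-c_i)/r_i$. The SVC closed loop of [1] is
$$
\dot x=\begin{cases}f(x),&x\in\mathbf{int}(\mathcal X),\\ f(x)+(-u^\top f(x))_+\,u,&x\in\partial\mathcal X.\end{cases}\tag{1}
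$$
Solutions are locally absolutely continuous curves in $\mathcal X$ that satisfy (1) almost everywhere. They exist by [12]. They are bounded, and hence defined for all $t\ge0$, because they follow the nominal flow outside a compact set.

**Definition 1 (Misalignment).** The misalignment of $f$ is
$$
\theta(f):=\sup_{\mathcal A}\ \inf_V\ \max_{x\in\mathcal A}\ \angle\big(f(x),-\nabla V(x)\big),
$$
where $\mathcal A$ ranges over the compact subsets of $\mathbb R^n\setminus\{0\}$ and $V$ over the smooth functions on $\mathbb R^n$ without critical points in $\mathcal A$.

We consider the following classes of worlds, each with an angle $\theta_*$.

| Class | Obstacles | $\theta_*$ | $\tau:=\tan\theta_*$ |
|---|---|---|---|
| $\mathsf S$ | arbitrary radii | $\pi/4$ | $1$ |
| $\mathsf C_d$, $d\ge2$ | common radius $r$, and $\lVert c_i-c_j\rVert>dr$ for $i\neq j$ | $\arccos(1/d)$ | $\sqrt{d^2-1}$ |

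In Sections III and IV one class is fixed. When it is $\mathsf S$, the letter $d$ stands for $2$. A *placement* is a tuple of centers, and "almost every placement" refers to Lebesgue measure on $\mathbb R^{nM}$ with the radii fixed.

### B. Elementary Properties of the Closed Loop

The first lemma is a variant of the usual uniqueness estimate for projected systems on prox-regular sets [13].

**Lemma 1 (Comparison).** *Let $y_1,y_2$ be absolutely continuous curves in a set on which $f$ is $\Lambda$-Lipschitz, and let $\delta\ge0$. Suppose that, almost everywhere, $\dot y_j=f(y_j)+\mu_j(t)(y_j-a_j(t))$ with $0\le\mu_j\le\bar\mu$, and that $\|y_j-a_j\|^2\le\|y_{3-j}-a_j\|^2+\delta$ whenever $\mu_j>0$. Then*
$$\|y_1(t)-y_2(t)\|^2\le\exp\big(2(\Lambda+\bar\mu)t\big)\big(\|y_1(0)-y_2(0)\|^2+\delta\big).$$

*Proof.* When $\mu_1>0$,
$$2(y_1-a_1)^\top(y_1-y_2)=\|y_1-a_1\|^2-\|y_2-a_1\|^2+\|y_1-y_2\|^2\le\delta+\|y_1-y_2\|^2,$$
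and symmetrically for $\mu_2$. Apply Grönwall's inequality to $\|y_1-y_2\|^2+\delta$. ∎

Taking $a_j(t)$ to be the center of the ball in contact shows that solutions of (1) are unique and depend continuously on the initial point and on the placement.

Call a world *tame* if every solution that starts in $\mathbf{int}(\mathcal X)$ either converges to the origin or lands on an equilibrium of some sphere at its first contact with that sphere.

**Lemma 2 (Generic Placements).** *Fix the radii. If all placements in a Borel set give tame worlds, then the origin is AGAS for almost every placement in that set.*

*Proof.* The origin is asymptotically stable because $\dot x=f(x)$ near it. Let $\mathcal N_i$ be the set of pairs, consisting of a nonzero interior initial point and a placement, for which $x(t)+r_ie(x(t))=c_i$ at some integer time $t$. This equation says that $x(t)$ is an equilibrium on sphere $i$. The sets $\mathcal N_i$ are Borel by continuous dependence, and they cover all nonconvergent pairs.

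Fix the initial point and all centers except $c_i$. Let $y$ be the solution in the world without ball $i$. Until their first contact with that ball, $x$ and $y$ agree. By tameness, membership in $\mathcal N_i$ therefore forces $c_i$ to lie on the locally Lipschitz curve $t\mapsto y(t)+r_ie(y(t))$. This curve has measure zero because $n\ge2$. Fubini's theorem completes the proof. ∎

On a sphere let $\psi:=\angle(-u,e)$. For $0<\psi<\pi$, define the unit vector $m\perp e$ by $u=-\cos\psi\,e+\sin\psi\,m$. The equilibria on the sphere are the points with $\psi=0$.

**Lemma 3 (Contact with a Small Ball).** *Suppose that $\|De\|\le\Lambda$ on the closure of $\mathcal B(c,(d+1)r)$ and that $(d+1)r\Lambda<1$. Consider a point of $\partial\mathcal B(c,r)$.*

1. *If $0<\psi<\pi/2$, the solution slides on the sphere and reaches $\psi=\pi/2$ in finite time. With $s$ denoting arc length,*
$$\frac{dx}{ds}=\sin\psi\,e+\cos\psi\,m,\qquad\Big|\frac{d\psi}{ds}-\frac1r\Big|\le\Lambda.\tag{2}$$
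2. *If $\psi\ge\pi/2$, the distance to $c$ increases strictly along the first $dr$ units of length of the forward nominal orbit. If $\psi\le\pi/2$, the same holds for the backward nominal orbit.*

*Proof.* The sliding velocity is $\|f\|(e+\cos\psi\,u)=\|f\|\sin\psi\,(\sin\psi\,e+\cos\psi\,m)$. Differentiating $\cos\psi=-u^\top e$ and using $e^\top De=0$ gives
$$\frac{d\psi}{ds}=\frac1r+m^\top De\,\frac{dx}{ds}.$$
This proves (2). Since $\psi$ increases, the speed stays bounded below, and item 1 follows.

Along a nominal orbit with unit speed, $\|x-c\|^2/2$ has initial derivative $-r\cos\psi$ and second derivative $1+(x-c)^\top De\,e>0$. This proves item 2. ∎

Among small balls, a solution thus alternates between nominal *flights* and *contacts*. A contact that follows a flight begins with an *entry angle* $\psi_0\in[0,\pi/2]$. If $\psi_0=0$, the robot stops. Otherwise the contact ends at an *exit point*, where $u\perp e$.

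### C. Motion to the Target

**Theorem 2 (Convergence).** *Suppose that $\theta(f)<\theta_*$, and let $\mathcal A\subset\mathbb R^n\setminus\{0\}$ be compact. There are $r_0,C>0$ such that the following hold for the worlds of the class whose balls lie in $\mathcal A$ and have radii at most $r_0$, whatever their number.*

1. *Every solution of (1) converges to the origin or stops in finite time at an equilibrium. Its length between its first and last contacts is at most $C$.*
2. *For every list of radii and almost every placement, the origin is AGAS.*

*Proof.* By Assumption 1, some compact spherical shell $\mathcal A'\not\ni0$ contains a neighborhood of $\mathcal A$ and all nominal arcs with both ends in $\mathcal A$. Choose $\vartheta<\theta_*$ and $V$ with $\angle(e,-\nabla V)\le\vartheta$ on $\mathcal A'$. Implied constants depend only on $e$, $V$, $\mathcal A'$ and $d$. We take $r_0$ small enough for Lemma 3 to apply to every ball. By (2),
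$$
\frac{dV}{ds}\le-\|\nabla V\|\cos\vartheta\ \text{ in flight},\qquad\frac{dV}{ds}\le\|\nabla V\|\sin(\vartheta-\psi)\ \text{ in contact}.\tag{3}
$$
Thus $V$ may increase during a contact. We show that it decreases from each exit point to the next.

Consider a flight of length $\ell$ from an exit point $q$ to a point $p$ on a ball of radius $r$. Let $\psi_0$ be the entry angle and, if $\psi_0>0$, let $q'$ be the next exit point. If $\psi_0\ge\theta_*$, then (3) bounds $dV/ds$ by a negative constant all the way from $q$ to $q'$. Assume therefore that $\psi_0<\theta_*$, and put
$$F:=\min(\ell/r,d)+\cos\psi_0,\qquad L:=1-\sin\psi_0\in[1-\sin\theta_*,1].$$
These measure forward and lateral displacement in units of $r$. We claim that
$$F\ge\tau L-O(r).\tag{4}$$

In class $\mathsf S$, this follows from $\cos\psi_0\ge1-\sin\psi_0$. In class $\mathsf C_d$, it is clear if $\ell\ge dr$. If $\ell<dr$, then $q$ and $p$ lie on different balls by Lemma 3. With $e$ and $m$ evaluated at $p$, the difference of their centers is
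$$r\big(Fe+u(q)-\sin\psi_0\,m\big)+O(r^2).$$
Since $u(q)^\top e=O(r)$, the separation of the centers gives $d^2\le F^2+(2-L)^2+O(r)$. Moreover,
$$d^2-(2-L)^2-\tau^2L^2=(1-L)\big(d^2(1+L)-4\big)\ge0.$$
Hence $F^2\ge\tau^2L^2-O(r)$. As $L$ is bounded below, (4) follows.

Let $\lambda:=\|\nabla V(p)\|$, and suppose that $\psi_0>0$. Integrating (3) with the help of (2) gives
$$V(q')-V(p)\le\lambda r\big(L\sin\vartheta-\cos\psi_0\cos\vartheta+O(r)\big).$$
Add the last $\min(\ell,dr)$ units of the flight. Over the resulting arc, whose length is $O(r)$, the change in $V$ is at most
$$\lambda r\big(L\sin\vartheta-F\cos\vartheta+O(r)\big)\le-\lambda r\big(L(\tau\cos\vartheta-\sin\vartheta)-O(r)\big).$$
Here $\tau\cos\vartheta-\sin\vartheta>0$. The rest of the flight is covered by (3). For small $r_0$, there is thus a constant $b>0$ such that, for every $\psi_0>0$,
$$V(q')-V(q)\le-b\cdot(\text{length of the solution from }q\text{ to }q').\tag{5}$$

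Since $V$ is bounded on $\mathcal A'$, (3) and (5) give the length bound. In a given world, flights between contacts have lengths bounded below, by disjointness and Lemma 3. There are therefore finitely many contacts, and item 1 follows.

For item 2 it suffices to prove tameness. Suppose that a solution exits a ball at $q_0$ and later lands on an equilibrium $p$ of the same ball. Let $q$ be the last exit point before $p$, so that $V(q)\le V(q_0)$. For $\psi_0=0$, (4) gives $\min(\ell/r,d)\ge\tau-1-O(r)$. Hence
$$V(p)-V(q_0)\le-\lambda r\big((\tau-1)\cos\vartheta-O(r)\big).$$
On the other hand, $p-q_0=-r(e(p)+u(q_0))$ and $u(q_0)^\top e(p)=O(r)$. Taylor's formula gives
$$V(p)-V(q_0)\ge\lambda r\big(\cos\vartheta-\sin\vartheta-O(r)\big).$$
Together these imply $\tau\cos\vartheta-\sin\vartheta\le O(r)$, which is false for small $r_0$. Lemma 2 now applies. ∎

The two critical angles have different sources. The value $45^\circ$ comes from one ball: sliding from the pole to the equator moves the robot as far sideways as forward. Equal balls force a flight of definite length before each such slide, and this raises the critical angle.

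## IV. Periodic Orbits Above the Critical Angle

Put $\gamma:=\pi/2-\theta_*$. We show that obstacles can steer the robot in any direction that makes an angle less than $\gamma$ with $f$. The *halo* of $\mathcal B(c,r)$ is the closed concentric ball of radius $dr/2$. In each class, the separation requirement says that the halos are disjoint.

A compact solution arc is *regular* if its ends are off the spheres and all its entry angles lie in $(0,\pi/2)$. Under the hypotheses of Lemma 3, each entry of such an arc is transversal to the sphere, and each exit is transversal to $\{\psi=\pi/2\}$ within the sphere. Item 2 of that lemma excludes a new contact just after an exit.

Regular arcs therefore persist, with the same sequence of contacts, under small changes of the initial point and the centers and under $C^1$-small changes of $e$. The crossing point with a transversal hyperplane near the end depends continuously on these data. For fixed $e$, it is a $C^1$ function of the initial point and the centers, by the implicit function theorem.

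### A. Steering in a Constant Field

Let the nominal field be a constant unit vector $e_0$. We call $e_0^\top y$ the *height* of $y$ and write $y^\perp$ for its component orthogonal to $e_0$. Suppose that the robot approaches a ball of radius $\rho$ with lateral offset $w$ from the center, where $0<\|w\|<\rho$. It slides along a meridian and exits at the height of the center, with lateral displacement
$$(\rho-\|w\|)\,w/\|w\|.\tag{6}$$

A *passage to $v$* is a nonempty finite family of balls, with disjoint halos in the slab $0<e_0^\top y<e_0^\top v$, for which the solution from $0$ is a regular arc that meets each ball once and ends at $v$. The radii must equal $1$ in class $\mathsf C_d$ and be at most $1$ in class $\mathsf S$. The *slope* of the passage is $\|v^\perp\|/e_0^\top v$. Passages can be stacked, prolonged by a flight, and transformed by orthogonal maps that fix $e_0$.

**Lemma 4 (Steering).** *For every $\gamma'<\gamma$ there is $R_0$ such that a passage to $v$ exists whenever $\angle(v,e_0)\le\gamma'$ and $\|v\|\ge R_0$.*

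*Proof.* We first show that the supremum $\bar\sigma$ of the slopes is at least $\tan\gamma=1/\tau$. Fix a unit vector $m\perp e_0$.

In class $\mathsf C_d$, take $h>\tau$, and then $s>0$ so small that $h^2+(1-s)^2>d^2$. Place unit balls at
$$(d+jh)e_0+\big(j(1-s)-s\big)m,\qquad j=0,\dots,N-1.$$
This is a row as in [9]. Since $h>1$, the robot meets the balls in order, each with offset $sm$. We obtain a passage to $(2d+(N-1)h)e_0+N(1-s)m$. Letting $N\to\infty$, $s\to0$ and $h\to\tau$ gives $\bar\sigma\ge1/\tau$.

In class $\mathsf S$, we use balls of many scales. Suppose that a passage of slope $\sigma$ exists; a single ball provides one. For small $s>0$, put a unit ball at $(1+s)e_0-sm$. After sliding on it and flying a distance $s$, the robot is at $(1+2s)e_0+(1-s)m$. The segment from this point with displacement $e_0+\sigma m$ is at positive distance from the ball. Stack many reduced copies of the given passage along the segment, so small that they miss the unit ball. The result is a passage to
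$$(2+2s)e_0+(1-s+\sigma)m.$$
Therefore $\bar\sigma\ge(1+\bar\sigma)/2$, that is, $\bar\sigma\ge1$.

Now fix a passage to some $v_0$ with slope $\sigma>\tan\gamma'$. Given $v$, stack $\lfloor\|v^\perp\|/\|v_0^\perp\|\rfloor$ copies of it, turned toward $v^\perp$. The remaining lateral displacement is bounded, so it is a nonempty sum of boundedly many lateral vectors with norms in $(0,1)$. By (6), each of these is produced by one unit ball. The height used is at most $(\tan\gamma'/\sigma)\,e_0^\top v+O(1)$, which is less than $e_0^\top v$ for large $\|v\|$. A final flight completes the passage. ∎

### B. Exact Connections

We return to the field $f$. A *block* of scale $r$ from $a$ to $b$, with constants $C,\eta>0$, consists of balls with disjoint halos and a regular arc from $a$ to $b$ among these balls. We require that:

- the radii equal $r$ in class $\mathsf C_d$ and are at most $r$ in class $\mathsf S$;
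- the arc meets every ball and has length at most $Cr$;
- the halos lie in the slab
$$\eta r\le e(a)^\top(y-a)\le e(a)^\top(b-a)-\eta r.\tag{7}$$

**Lemma 5 (Connection).** *Let $\mathcal A\not\ni0$ be compact, $\gamma'<\gamma$, and $R\ge R_0$. There are $C,\eta>0$ such that, for all small $r$, a block from $a$ to $b$ exists whenever*
$$a\in\mathcal A,\qquad\angle(b-a,e(a))\le\gamma',\qquad Rr\le\|b-a\|\le5Rr.$$

*Proof.* Use coordinates $x=a+rQy$, where $Q$ is orthogonal and $Qe_0=e(a)$. As $r\to0$, the rescaled unit field tends to $e_0$ in $C^1$ on bounded sets, uniformly in $a$.

Fix $v$ in the compact set $\{\angle(v,e_0)\le\gamma',\ R\le\|v\|\le5R\}$, and take a passage to $v$. The map (6) is a local homeomorphism in $w$. Moving the last ball laterally thus gives a continuous family of passages to $v+z$, where $z\perp e_0$ and $\|z\|\le\delta$. Choose $\delta$ so small that all halos stay at distance at least $2\delta$ from the faces of the slab.

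Let $\|v'-v\|\le\delta/2$, and let $r$ be small. In the rescaled field, the solution among the balls indexed by $z$ is regular. It reaches the height of $v'$ with lateral component $v^\perp+z+E(z)$, where $E$ is continuous and $\|E\|\le\delta/2$. By Brouwer's theorem, the map $z\mapsto(v'-v)^\perp-E(z)$ has a fixed point. For this $z$ the arc ends exactly at $v'$.

Finitely many such neighborhoods cover the compact set, which gives uniform constants. ∎

### C. Closing and Stabilizing the Orbit

For $n\ge3$, contacts near the pole of a ball strongly expand some directions, so closing an orbit is not enough. We stabilize it by using the fact that each contact also annihilates one direction.

**Theorem 3 (Trapping).** *Suppose that $\theta(f)>\theta_*$. There is a compact set $\mathcal A\not\ni0$ such that, for every sufficiently small $r$, some world of the class with balls in $\mathcal A$ and radii at most $r$ has a nonconstant, asymptotically stable periodic orbit of (1). The same holds for all nearby placements.*

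*Proof. Step 1: a simple polygon.* Choose $\gamma_0\in(0,\gamma)$ with $\pi/2-\gamma_0<\theta(f)$. Item 1 of Theorem 1 then fails for some compact set in $\mathcal U=\mathbb R^n\setminus\{0\}$, so item 2 provides a closed curve.

Inscribe in this curve a closed polygon with short edges. By convexity of the cones and continuity of $e$, there is $\gamma_1<\gamma$ such that each edge makes an angle at most $\gamma_1$ with $e$ at all its points. Overlapping edges have the same orientation because $\gamma_1<\pi/2$. Subdivide the edges at their crossings and at the ends of their overlaps. A shortest directed cycle in the resulting graph is a simple closed polygon $\Gamma$.

Fix $\gamma'\in(\gamma_1,\gamma)$, a compact neighborhood $\mathcal A\not\ni0$ of $\Gamma$, and a vertex $x_0$ of $\Gamma$.

*Step 2: a block with zero derivative.* Measure heights from $x_0$ along $e(x_0)$, and let $\Sigma_k$ be the hyperplane at height $k(d+1)r$. We place one ball of radius $r$ between $\Sigma_k$ and $\Sigma_{k+1}$ for $k=0,\dots,n-2$. The induction hypothesis is that the transition map $\Sigma_0\to\Sigma_k$ has a derivative of rank at most $n-1-k$ at $x_0$.

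Continue the solution from $\Sigma_k$ to the point $p$ at height $dr/2$ above it. Let $W\subset e(p)^\perp$ be the range of the derivative of the transition from $\Sigma_0$ to $p+e(p)^\perp$. Choose a unit vector $m\in W$, or any unit vector $m\perp e(p)$ if $W=\{0\}$. Place the next ball so that $p$ is on its boundary with normal
$$u=(m-e(p))/\sqrt2.$$
Up to $O(r^2)$, its halo lies between the heights $r/\sqrt2$ and $(d+1/\sqrt2)r$ above $\Sigma_k$. By Lemma 3, the solution first meets this ball at $p$, with entry angle $\pi/4$.

The derivative of the entry map is the projection onto $u^\perp$ along $e(p)$. It sends $m$ to $m+e(p)$, which by (2) is the sliding direction. The exit point is constant along a sliding orbit, so this vector is annihilated. The rank therefore drops unless it was already zero.

We obtain a block from $x_0$ to a point $x^*\in\Sigma_{n-1}$ whose transition map has zero derivative at $x_0$. Moreover, $\|x^*-x_0\|\le C_1r$, where $C_1$ depends only on $n$ and $d$.

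*Step 3: closing the loop.* Choose $R\ge\max(R_0,C_1)$ with $\arcsin(C_1/(2R))<\gamma'-\gamma_1$. For small $r$, divide the edges of $\Gamma$ into pieces with lengths in $[2Rr,4Rr]$. Call the successive division points $x_0,x_1,\dots,x_N=x_0$. Lemma 5 gives blocks from $x^*$ to $x_1$ and from $x_j$ to $x_{j+1}$ for $1\le j<N$.

We check that no halo of one block meets a halo or the arc of another. If it did, the two blocks would be at distance $O(r)$. Since $\Gamma$ is a simple polygon, they would belong to a run of boundedly many consecutive blocks. Along this run $e$ is constant up to $O(r)$, so heights can be measured in one common direction with errors $O(r^2)$.

The heights of the block endpoints increase along the run. Every solution of (1) satisfies $e^\top\dot x\ge0$, so each arc stays between the heights of its endpoints, up to $O(r^2)$. By (7), each halo stays $\eta r-O(r^2)$ inside the height interval of its own block. For small $r$ this excludes the intersection.

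The blocks therefore form a world of the class, and their arcs form a periodic orbit.

*Step 4: stability.* Following the orbit once defines a $C^1$ return map on $\Sigma_0$ near $x_0$. Its derivative at $x_0$ is zero, by Step 2 and the chain rule. It is thus a contraction near $x_0$, and continuous dependence makes the orbit asymptotically stable. The return map is also $C^1$ in the centers, so the attracting fixed point persists for nearby placements. ∎

Theorem 3 can be read as a converse Lyapunov theorem. If a controller navigates almost every world of small balls, then on each compact set away from the target it has Lyapunov functions whose descent directions are within $45^\circ+\varepsilon$ of it, for every $\varepsilon>0$.

## V. Linear Nominal Controllers

### A. A Frequency-Domain Test

Let $f(x)=-Kx$ with $-K$ Hurwitz. The complementary sensitivity of the nominal loop is $T(s):=K(sI+K)^{-1}$, and its peak is $\|T\|_\infty:=\sup_{\omega\in\mathbb R}\|T(i\omega)\|$.

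**Theorem 4 (Linear Gains).** *One has $\theta(f)\le\arccos(1/\|T\|_\infty)$. Equality holds in the following cases.*

1. *If $n=2$, where $\tan\theta(f)=|K_{21}-K_{12}|/\operatorname{tr}K$.*
2. *If $K$ is normal, where $\theta(f)$ is the largest $|\arg\lambda|$ over the eigenvalues $\lambda$ of $K$.*

*Proof.* Let $b>\|T\|_\infty$. The bounded real lemma [14] gives a symmetric matrix $P$ such that
$$2x^\top P(w-Kx)+\|Kx\|^2\le b^2\|w\|^2\quad\text{for all }x,w.$$
With $w=Px/b^2$ this becomes
$$2x^\top PKx\ge\|Kx\|^2+\|Px\|^2/b^2\ge2\|Kx\|\|Px\|/b.$$
In particular $Px\ne0$ for $x\ne0$. Taking $V=x^\top Px/2$ and letting $b\to\|T\|_\infty$ proves the bound.

For $n=2$, write $K=Q_\beta S$, where $S$ is symmetric positive definite and $Q_\beta$ is the rotation by $\beta\in(-\pi/2,\pi/2)$. Then $\operatorname{tr}K=\cos\beta\operatorname{tr}S$ and $K_{21}-K_{12}=\sin\beta\operatorname{tr}S$. The ellipse $x^\top Sx=1$, suitably oriented, makes the angle $\pi/2-|\beta|$ with $f$. No function decreases strictly around a closed curve, so $\theta(f)\ge|\beta|$.

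Let $s_1,s_2$ be the eigenvalues of $S$, and write $z\in\mathbb C^2$ in an orthonormal eigenbasis. By the Cauchy–Schwarz inequality,
$$|\operatorname{Im}z^*Kz|\le|\sin\beta|(s_1+s_2)|z_1||z_2|\le|\sin\beta|\,\|z\|\|Kz\|.$$
Completing the square in $\omega$ gives $\|(i\omega I+K)z\|\ge\cos\beta\,\|Kz\|$. Hence $\|T\|_\infty\le1/\cos\beta$, and item 1 follows.

For normal $K$, one has $\|T\|_\infty=\max_\lambda|\lambda|/\operatorname{Re}\lambda$. A suitably oriented circle in an invariant plane of a nonreal eigenvalue $\lambda$ makes the angle $\pi/2-|\arg\lambda|$ with $f$. Thus $\theta(f)\ge|\arg\lambda|$, which proves item 2. ∎

Consequently, Theorem 2 applies if $\|T\|_\infty<\sqrt2$ in class $\mathsf S$, and if $\|T\|_\infty<d$ in class $\mathsf C_d$. For planar or normal gains, the reverse strict inequalities imply trapping.

### B. Spiral Feedback and Obstacles of Any Size

**Theorem 5 (Arbitrary Sphere Worlds).** *Let $f(x)=-k(I+\Omega)x$ with $k>0$ and $\Omega^\top=-\Omega$. The origin is AGAS for every finite list of radii and almost every placement if and only if $\|\Omega\|\le1$.*

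*Proof.* By Theorem 4, $\theta(f)=\arctan\|\Omega\|$. If $\|\Omega\|>1$, Theorem 3 gives an open set of placements for which the origin is not AGAS.

Let $\|\Omega\|\le1$. Rescale time so that $k=1$, and put $K=I+\Omega$. By Lemma 2 it suffices to show that every world is tame. On a sphere with center $c$ and radius $r$, set
$$\varrho:=\|c\|^2-r^2>0,\qquad G:=u^\top Kx,\qquad\chi:=\angle(u,x).$$
Then $\dot x=-Kx+G_+u$ on the sphere, and
$$2r\,u^\top x=\|x\|^2-\varrho,\qquad\big|G-\|x\|\cos\chi\big|\le\|x\|\sin\chi.\tag{8}$$
The inequality uses $\Omega x\perp x$ and $\|\Omega x\|\le\|x\|$. By (8), $\chi$ is a strictly decreasing function of $\|x\|$ on the sphere, and $G\le0$ implies $\chi\ge\pi/4$. At an equilibrium, $u$ is a positive multiple of $Kx$, so $G>0$ and $\chi\le\pi/4$.

*Step 1: at most one solution stays on a given sphere forever.* For two distinct points of the sphere, $(x_1-x_2)^\top u_1=\|x_1-x_2\|^2/(2r)$. Together with (8), this shows that two solutions on the sphere satisfy
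$$\frac d{dt}\log\frac{\|x_1-x_2\|^2}{\|x_1\|^2\|x_2\|^2}=2+\sum_{j=1}^2\frac{\varrho\,G(x_j)_+}{r\|x_j\|^2}\ge2.$$
The quotient is bounded on the sphere, which proves the claim. Applying the claim to time shifts shows that such a solution is an equilibrium.

*Step 2: completed slides do not increase the distance to the target.* Call a time *sliding* if the robot is on a sphere with $G>0$, and *free* otherwise. By uniqueness, the sliding times form countably many nondegenerate intervals. Each bounded one ends at a point $q$ with $G=0$, hence with $\chi(q)\ge\pi/4$.

During sliding,
$$\frac d{dt}\frac{\|x\|^2}2=-\|x\|^2+G\|x\|\cos\chi.$$
This is nonpositive when $\chi\ge\pi/4$. For $\chi\ge\pi/2$ that is clear, and otherwise it follows from (8) and $\cos\chi(\cos\chi+\sin\chi)\le1$. So $\|x\|$ cannot increase during the slide while $\|x\|<\|q\|$. The slide must therefore have started at a norm of at least $\|q\|$.

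At almost every free time, $\frac d{dt}\log\|x\|=-1$. If $s<t$ and neither time is interior to a sliding interval, it follows that
$$\|x(t)\|\le\|x(s)\|\exp(-\text{measure of the free times in }[s,t]).\tag{9}$$

*Step 3: tameness.* If the free times have infinite measure, (9) brings the solution arbitrarily near the origin, and it converges.

Suppose that they have finite measure. Since the speed is bounded, the solution approaches $\partial\mathcal X$, and hence a single sphere. Its limit set lies in that sphere and is forward invariant. By Step 1, the limit set is an equilibrium $\bar x$. The solution is on the sphere at arbitrarily late times, and $G>0$ near $\bar x$. It therefore remains on the sphere from some time on, and by Step 1 it then equals $\bar x$.

Let $t$ be the first time with $x(t)=\bar x$. By Step 1, $t$ is not interior to a sliding interval. Suppose that the solution touched this sphere earlier. Again by Step 1, it left the sphere at some time $s<t$, necessarily with $G\le0$. Then $\chi(x(s))\ge\pi/4\ge\chi(\bar x)$, so $\|x(s)\|\le\|\bar x\|$. But (9) gives $\|\bar x\|<\|x(s)\|$. This contradiction proves tameness. ∎

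## VI. Persistence Under Continuous Controllers

The cycles of Theorem 3 are not caused by the discontinuity of (1). Near each ball, extend $u$ as the radial unit vector. A *filter of width $\delta$* is a closed loop
$$\dot y=f(y)+\mu(y)u(y),\qquad0\le\mu\le\|f\|,$$
that leaves $\mathcal X$ forward invariant and has $\mu=0$ at distances greater than $\delta$ from the balls.

**Theorem 6 (Thin Filters).** *Consider a world and an orbit given by Theorem 3, and a neighborhood $\mathcal N$ of the orbit. There are $\varepsilon,\delta_0>0$ such that, for every filter of width $\delta<\delta_0$, each solution that starts in $\mathcal X$ within distance $\varepsilon$ of the orbit stays in $\mathcal N$ and does not converge.*

*Proof.* We may assume that $\mathcal N$ is bounded and open. By asymptotic stability, choose $\varepsilon$ and a time $t_1$ longer than the period such that all solutions of (1) starting within $\varepsilon$ of the orbit have three properties. They stay in a fixed compact subset of $\mathcal N$, they are within $\varepsilon/2$ of the orbit at time $t_1$, and their diameter over $[0,t_1]$ is at least half that of the orbit.

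By Lemma 1, the filtered solution with the same initial point differs from the solution of (1) by $O(\sqrt\delta)$ on $[0,t_1]$. For small $\delta$, it stays in $\mathcal N$, ends within $\varepsilon$ of the orbit, and has diameter bounded below. Repeat the argument on successive intervals of length $t_1$. ∎

The continuous controller of [1] is such a filter, with our $\mathcal X$ as its practical free space and with $\delta=\epsilon'-\epsilon$.

Minimum-norm CBF filters are covered as well. Take a smooth barrier $h$ that equals the signed distance near the spheres, is positive on $\mathbf{int}(\mathcal X)$, is negative inside the balls, and is constant far away. For a large gain $\alpha$, the filter has $\mu=(-u^\top f-\alpha h)_+$ near the spheres and width $O(1/\alpha)$. Even in the plane, it can therefore have bounded nonconvergent solutions for all large $\alpha$. The planar convergence statement in [8, Proposition 4.5, arXiv version] thus needs a further hypothesis when the unsafe set has several components.

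## VII. Examples

*Heading bias.* Suppose that a planar robot perceives the direction of the target with a constant error $\beta\in(-90^\circ,90^\circ)$, so that $f(x)=-kQ_\beta x$. By Theorem 5, it navigates almost every disk world almost globally if and only if $|\beta|\le45^\circ$. Among sufficiently small equal disjoint disks, such as point obstacles inflated by a safety margin, the critical bias is $60^\circ$.

*Real poles.* The gain
$$K=\begin{pmatrix}1&6\\0&2\end{pmatrix}$$
gives a stable node with poles $-1$ and $-2$. Here $\tan\theta(f)=2$ and $\|T\|_\infty=\sqrt5$. Arbitrarily small disks of class $\mathsf C_d$ can create a stable cycle if $2\le d<\sqrt5$, while Theorem 2 applies if $d>\sqrt5$.

*Exceptional placements.* The words "almost every placement" cannot be removed, even for $f(x)=-x$. Take unit disks centered at $(4,1)$ and $(2,0)$. An open set of initial conditions slides along the lower side of the first disk and exits at $(4,0)$. All these solutions then follow the horizontal axis and stop at $(3,0)$. In the plane, the almost global conclusion of [1, Theorem 4] therefore needs a genericity condition as well.

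## VIII. Conclusion

Among small balls in a compact region away from the target, the success of the SVC method is governed by the angle between the nominal controller and the best gradient field. The critical value is $45^\circ$ for arbitrary radii and $\arccos(1/d)$ for equal balls spaced more than $d$ radii apart, in every dimension $n\ge2$. For spiral feedback, the $45^\circ$ criterion is necessary and sufficient without any bound on the radii. Our convergence results concern the exact projection (1); for continuous filters we have proved only that trapping persists. It remains open to prove convergence for those filters, and to decide whether the $60^\circ$ criterion for spiral feedback extends to equal balls of any size.

## References

[1] S. Berkane, "Navigation in unknown environments using safety velocity cones," arXiv:2007.06649, 2020.

[2] L. Smaili and S. Berkane, "Real-time sensor-based feedback control for obstacle avoidance in unknown environments," arXiv:2403.08614, 2024.

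[3] L. Smaili and S. Berkane, "A smooth penalty-based feedback law for reactive obstacle avoidance with convergence guarantees," arXiv:2511.09799, 2025.

[4] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Adv. Appl. Math.*, vol. 11, 1990.

[5] Y. Chen, P. Mestres, E. Dall'Anese, and J. Cortés, "Characterization of the dynamical properties of safety filters for linear planar systems," arXiv:2408.00958, 2024.

[6] A. K. Kiss, P. Mestres, A. Bartfai, S. S. Mousavi, and A. D. Ames, "Regions of attraction of CBF-based safety filters for stable planar linear systems," arXiv:2610.21221, 2026.

[7] S. S. Mousavi, P. Mestres, and A. D. Ames, "Stability analysis in multi-constraint safety filters for linear systems," arXiv:2606.15942, 2026.

[8] P. Mestres, Y. Chen, E. Dall'Anese, and J. Cortés, "Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles," arXiv:2501.09289, 2025.

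[9] S. R. Risbud and G. Drazer, "Directional locking in deterministic lateral displacement microfluidic separation systems," arXiv:1404.1249, 2014.

[10] D. Sullivan, "Cycles for the dynamical study of foliated manifolds and complex manifolds," *Invent. Math.*, vol. 36, 1976.

[11] P. Bernard and S. Suhr, "Lyapounov functions of closed cone fields: From Conley theory to time functions," *Comm. Math. Phys.*, vol. 359, 2018; arXiv:1512.08410.

[12] B. Cornet, "Existence of slow solutions for a class of differential inclusions," *J. Math. Anal. Appl.*, vol. 96, 1983.

[13] A. Hauswirth, S. Bolognani, and F. Dörfler, "Projected dynamical systems on irregular, non-Euclidean domains for nonlinear optimization," *SIAM J. Control Optim.*, vol. 59, 2021.

[14] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.
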